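\documentclass[fleqn,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Bool}{\mathbb{B}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\Case}[1]{\par\smallskip\noindent\textsc{Case #1:}~~}
\newenvironment{calc}
  {\[\begin{array}{@{}c@{\quad}l@{}} &}{\end{array}\]}
\newcommand{\step}[2]{\\[2pt] #1 & \qquad\{\ \mbox{#2}\ \}\\[2pt] &}

\title{On the size of closed forms without sharing\\
       for the fixpoint of a set of boolean equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  This paper studies how many function applications are needed to
  express one component of the least fixpoint of $n$ uninterpreted
  monotonic boolean equations, if subexpressions are not shared.
  Without connectives, the Pruned Closed Form of Kuncak and Leino is the
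  unique smallest expression, for every dependency graph.  When each
  equation may use every variable, its size is
  $\lfloor \mathrm{e}\,(n-1)! \rfloor$, and the optimum with arbitrary
  connectives is $\Theta(n2^n)$.  When each equation uses a bounded
  number of variables, $\wedge$ and $\vee$ suffice for size $2^{o(n)}$.
\end{abstract}

\section{Introduction}

A program analysis that hands its fixpoint problem to a solver must first
write the fixpoint down as an expression.  Kuncak and Leino~\cite{KL}
consider two ways of doing so for a system
\[
  x_1 = f_1(x_1,\ldots,x_n), \quad\ldots,\quad x_n = f_n(x_1,\ldots,x_n)
\]
of monotonic functions over the booleans $\Bool=\{0,1\}$.  Their Expanded
Closed Form iterates the system $n$ times.  It has $n^2$ function
applications, provided that common subexpressions are shared.  Their
Pruned Closed Form unfolds the equations and writes $0$ wherever a
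function would occur inside itself.  It can be short without any sharing,
but in general it is very long.  We ask how much better an expression
without sharing can do.

An example shows what is at stake.  For three functions $f,g,h$, the
first component of the Pruned Closed Form is
\[
  f(0,~ g(0,0,h(0,0,0)),~ h(0,g(0,0,0),0))
\]
It has one application for each of the five simple paths that start at
$f$ in the dependency graph.  Our first result is that no other
expression built from the functions and the constants is as short.  This
holds for every dependency graph.

The situation changes if the expression may also use boolean connectives.
The same component can be written
\[
\begin{array}{@{}r@{~}l@{}}
         & (f(0,0,0) \vee g(0,0,0) \vee h(0,0,0)) \\
  \wedge & (f(0,0,1) \vee g(0,0,1)) \\
  \wedge & (f(0,1,0) \vee h(0,1,0)) \\
  \wedge & f(0,1,1)
\end{array}
\]
We call this the \emph{Meet Closed Form}.  It is the longer of the two
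here, but it grows more slowly.  The numbers of applications are:
\[
\begin{array}{@{}l|rrr|l@{}}
                  & n=3 & n=5 & n=10    & \mbox{any } n\geq2 \\ \hline
  \mbox{Pruned}   & 5   & 65  & 986\,410 &
                      \lfloor \mathrm{e}\,(n-1)! \rfloor \\
  \mbox{Meet}     & 8   & 48  & 2\,816   & (n+1)\,2^{n-2}
\end{array}
\]

The Meet Closed Form looks wasteful, since it merely lists entries of the
truth tables.  A nested application can compute which entry to consult,
and with sharing, $n^2$ such applications suffice.  Our main result is
that, without sharing, nesting saves at most a constant factor.  Every
expression that is correct for all monotonic $f_1,\ldots,f_n$ has at
least
\[  (n-1)\,2^{n-2}/11  \]
applications, even if every boolean function of every arity is available
as a connective at no cost.  If no function occurs inside itself, as is
the case in both forms above, the division by $11$ can be dropped.  Among
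such expressions, the Meet Closed Form is optimal up to a factor
$1+O(1/n)$.

In program analysis, an equation often uses only a few variables.  The
Pruned Closed Form can be exponential even then: if $f_i$ uses $x_{i-1}$
and $x_{i-2}$, its size grows like the Fibonacci numbers.  We show that
whenever the number of variables per equation is bounded, a combination
of unfolding and the Meet Closed Form has size
$2^{O(n(\log\log n)^2/\log n)}$, whatever cycles the system contains.

We give the two constructions first, and then state and prove the bounds.

\section{Using the Tarski Fixpoint Theorem}

The Tarski Fixpoint Theorem~\cite{Tarski} characterizes the least
fixpoint $x^*$ as the meet of all $y\in\Bool^n$ that satisfy
$f_j(y)\leq y_j$ for every $j$.  Writing out this meet gives the Meet
Closed Form.  We state it for the last component.

\begin{lemma}\label{lem:meet}
For any monotonic $f_1,\ldots,f_n\colon\Bool^n\to\Bool$,
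\[
  x^*_n ~=~ \bigwedge_{y\in\Bool^n,\ y_n=0}~~\bigvee_{j:\ y_j=0} f_j(y)
\]
\end{lemma}
\begin{proof}
\begin{calc}
  x^*_n=0
\step{\equiv}{Tarski Fixpoint Theorem}
  \mbox{some $y$ with $y_n=0$ has $f_j(y)\leq y_j$ for all $j$}
\step{\equiv}{the inequality always holds when $y_j=1$}
  \mbox{some $y$ with $y_n=0$ has } \bigvee_{j:\ y_j=0} f_j(y)=0
\end{calc}
\end{proof}

Now suppose that each $f_j$ takes as arguments only the variables in a
set $D_j$, where $|D_j|\leq d$.  We let the meet range over a small set
$C$ of variables and unfold the equations for the others.  For
$C\subseteq\{1,\ldots,n\}$ and $y\in\Bool^C$, define
\[
  U^0_j = 0
  \qquad\qquad
  U^{l+1}_j = f_j\bigl((e_v)_{v\in D_j}\bigr)
  \quad\mbox{where}\quad
  e_v=\begin{cases} y_v & \mbox{if $v\in C$}\\
                    U^l_v & \mbox{if $v\notin C$}\end{cases}
\]
Which $C$ is suitable depends on the order in which the variables become
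true, so we try all small sets.  For $n\geq4$, put
\[
  b=\lceil\log_2 n\rceil \qquad \rho=\lceil\log_2 b\rceil \qquad
  L=2^{b-\rho} \qquad c=1+\lfloor \rho dn/b\rfloor
\]

\begin{lemma}\label{lem:cut}
For any $n\geq4$ monotonic functions with at most $d$ arguments each,
\[
  x^*_n ~=~ \bigvee_{C\ni n,\ |C|\leq c}~~
            \bigwedge_{y\in\Bool^C,\ y_n=0}~~
            \bigvee_{j\in C,\ y_j=0} U^L_j
\]
\end{lemma}
\begin{proof}
We consider two cases.
\Case{$x^*_n=0$}
Given $C$, let $y$ be the restriction of $x^*$ to $C$.  By induction on
$l$, we have $U^l_j\leq x^*_j$ for all $j$.  So the conjunct for this $y$
is $0$.
\Case{$x^*_n=1$}
Number the variables that are true in $x^*$ by $0,1,2,\ldots$, in the
order in which iteration from $(0,\ldots,0)$ makes them true, breaking
ties arbitrarily.  Draw an edge from each true variable $i$ to each true
$v\in D_i$ that has a smaller number.  By monotonicity, $f_i$ returns $1$
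whenever its arguments at the ends of these edges are $1$.

Classify the edges by the most significant of the $b$ bits in which the
numbers of their endpoints differ.  The $\rho$ smallest classes contain
at most $\rho dn/b$ edges in all.  Let $C$ consist of $n$ and the targets
of those edges.  Define the \emph{height} of a true variable to be its
number with those $\rho$ bits deleted.  Heights are less than $L$, and
the height decreases along every edge whose target is not in $C$.

Given $y\in\Bool^C$ with $y_n=0$, let $j$ be the lowest-numbered element
of $C$ with $y_j=0$.  We claim that $U^l_i=1$ whenever $i$ is numbered no
higher than $j$ and has height less than $l$.  Indeed, consider an edge
from $i$ to $v$.  If $v\in C$, then $y_v=1$ by the choice of $j$.  If
$v\notin C$, then $U^{l-1}_v=1$ by induction on $l$.  This proves the
claim, and in particular $U^L_j=1$.
\end{proof}

\section{The theorems}

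A \emph{dependency graph} assigns to each index $i\in\{1,\ldots,n\}$ a
set $D_i$ of successors, which may include $i$.  It is \emph{complete} if
every $D_i$ is $\{1,\ldots,n\}$.  A \emph{system} on the graph consists
of monotonic functions $f_i\colon\Bool^{D_i}\to\Bool$.

An \emph{expression} is a finite tree.  Each node is one of the
following: a constant $0$ or $1$; an \emph{application} of some $f_i$,
with one argument for each $j\in D_i$; or a \emph{connective}, which may
be any boolean function of any number of arguments.  The \emph{size} of
an expression is its number of applications.  An expression is
\emph{self-nested} if some application of an $f_i$ lies inside another
application of the same $f_i$.  It is a \emph{closed form for $x_i$} if
its value is $x^*_i$ for every system on the graph.

For a set $S$ of indices, let
\[
  P_{S,i} = \begin{cases}
    f_i\bigl((P_{S\cup\{i\},j})_{j\in D_i}\bigr) & \mbox{if $i\notin S$}\\
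    0 & \mbox{if $i\in S$}
  \end{cases}
\]
The Pruned Closed Form is $P_{\emptyset,i}$, and the theorem of Kuncak
and Leino says that it is a closed form for $x_i$.\footnote{We follow the
formal definition in~\cite{KL}.  The display for $n=3$ in the
introduction of that paper lacks one application in each of its last two
components.  By Theorem~\ref{thm:pure}, these are needed.}
Its size is the number of simple paths that start at $i$, including the
path with no edges.

\begin{theorem}\label{thm:pure}
For every dependency graph and every index $i$, the Pruned Closed Form is
the unique smallest closed form for $x_i$ without connectives.
\end{theorem}

\begin{theorem}\label{thm:main}
For the complete dependency graph on $n\geq2$ indices:
\begin{enumerate}
\item[(a)] there is a closed form for $x_n$ of size $(n+1)\,2^{n-2}$ that
  is not self-nested and has only the connectives $\wedge$ and $\vee$;
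\item[(b)] every closed form for $x_n$ that is not self-nested has size
  at least $(n-1)\,2^{n-2}$;
\item[(c)] every closed form for $x_n$ has size at least
  $(n-1)\,2^{n-2}/11$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:sparse}
For fixed $d$, every dependency graph with all $|D_i|\leq d$ has a closed
form for $x_n$ of size $2^{O(n(\log\log n)^2/\log n)}$ whose only
connectives are $\wedge$ and $\vee$.
\end{theorem}

\section{Proof}

Theorems~\ref{thm:pure} and~\ref{thm:sparse} have short proofs, which we
give before turning to the lemmas for Theorem~\ref{thm:main}.

\begin{proof}[Proof of Theorem~\ref{thm:pure}]
Let $W$ be a closed form for $x_i$ without connectives, and let
$\sigma=(v_0,\ldots,v_r)$ be a simple path with $v_0=i$.  Walk down from
the root of $W$ by the following rule: at an application of $f_{v_a}$
with $a<r$, enter argument $v_{a+1}$; at any other node, stop.  Let
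$N(\sigma)$ be the node where the walk stops.

Consider the system in which $f_{v_a}$ returns $x_{v_{a+1}}$ for $a<r$,
the function $f_{v_r}$ is a constant $\beta$, and all other functions are
$0$.  Then
\begin{calc}
  \beta
\step{=}{$x^*_i=\beta$, and $W$ is a closed form}
  \mbox{the value of $W$}
\step{=}{each step of the walk preserves the value}
  \mbox{the value of $N(\sigma)$}
\end{calc}
This holds for both values of $\beta$, so $N(\sigma)$ is an application
of $f_{v_r}$.

If $\sigma v$ is also a simple path, then its walk agrees with that of
$\sigma$ as far as $N(\sigma)$, and then enters argument $v$.  Hence a
proper extension of $\sigma$ is mapped strictly below $N(\sigma)$, and
two paths that part after $\sigma$ are mapped into different arguments of
$N(\sigma)$.  So $N$ is injective, and $W$ is at least as large as
$P_{\emptyset,i}$.

If the sizes are equal, every application has the form $N(\sigma)$.
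Argument $v$ of $N(\sigma)$ is then $N(\sigma v)$ if $v$ is not on
$\sigma$, and a constant if it is.  In the latter case, change the system
above so that $f_{v_r}$ returns $x_v$.  Now $x^*_i=0$ and $W$ evaluates
to that constant, which is therefore $0$.  So $W=P_{\emptyset,i}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
We may assume that $d\geq2$ and that $n$ is large enough to have
$c\leq n$.  Each $U^L_j$ has size at most $d^L$, so the expression in
Lemma~\ref{lem:cut} has size at most
$(\mathrm{e}n/c)^c\cdot2^c\cdot c\cdot d^L$.  The bound follows from
$c=\Theta(n\log\log n/\log n)$ and $L=O(n/\log n)$.
\end{proof}

For the lower bounds of Theorem~\ref{thm:main}, we use systems that
disclose a hidden string one bit at a time.  Let $m=n-1$.  An
\emph{order} gives the indices $j\in\{1,\ldots,m\}$ distinct
\emph{positions} $p(j)\in\{1,\ldots,m\}$.  We always write $k$ for the
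last index, the one with $p(k)=m$.

An order and a string $z\in\Bool^m$ determine a system as follows.  For
$i\leq m$, let $t=p(i)$, and let $w$ be the string of those $x_j$ that
have $p(j)<t$, listed by position.  Comparing strings lexicographically,
define
\[
  f_i(x)=\begin{cases}
    1   & \mbox{if $w>z_1\cdots z_{t-1}$}\\
    z_t & \mbox{if $w=z_1\cdots z_{t-1}$}\\
    0   & \mbox{if $w<z_1\cdots z_{t-1}$}
  \end{cases}
  \qquad\qquad
  f_n(x)=x_k
\]
These functions are monotonic, since raising an $x_j$ cannot lower $w$.
By induction on the position, the only fixpoint has $x_i=z_{p(i)}$ for
$i\leq m$, and so $x_n=z_m$.

Fix a closed form $W$ for $x_n$, of size $s$.  We evaluate it only on
these systems.  None of them uses $x_n$, so we replace the $n$th argument
of every application by $0$.  Once the order is fixed, $f_n$ does not
depend on $z$, so we treat it as a connective.  From here on,
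``application'' means an application of one of $f_1,\ldots,f_m$.  There
are at most $s$ of them.

An application $g$ of $f_i$ has \emph{label} $\ell(g)=i$.  It
\emph{reads} argument $j$ if $p(j)<p(i)$.  The values of the arguments
that it reads form the string $w$ above, which we call the \emph{address}
of $g$ under $z$.  We say that $g$ \emph{matches} a string $u$ of length
$t<p(i)$ if, under some $z$ that begins with $u$, the address of $g$ also
begins with $u$.  Let $A_t(g)$ be the number of strings of length $t$
that $g$ matches, and let $A(g)=A_{p(i)-1}(g)$.  An application with
constant arguments has $A(g)=1$.  Our task is to bound what nesting can
add to this.

\begin{lemma}\label{lem:descent}
Fix an order.  Let $u$ have length $t-1$, where $1\leq t\leq m$, and let
$e$ be a subexpression whose value varies as $z$ ranges over the strings
that begin with $u$.  Then $e$ contains an application $g$ with
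$p(\ell(g))\geq t$ that matches $u$.  Moreover, every application in $e$
that encloses $g$ has $g$ in an argument that it reads and whose position
is less than $t$.
\end{lemma}
\begin{proof}
Walk down from the root of $e$.  At a connective, enter an argument that
varies.  At an application, enter an argument that varies, is read, and
has position less than $t$, if there is one.  The walk stops at an
application $g$ that varies although no bit of its address at a position
less than $t$ does.  If $p(\ell(g))<t$, the value of $g$ would be
determined by $u$.  So the address has at least $t-1$ bits.  If its first
$t-1$ bits differed from $u$, they would decide the comparison, and again
$g$ would not vary.
\end{proof}

The \emph{path} of an application $g$ is the list
\[  \ell_0,~ (j_1,\ell_1),~ \ldots,~ (j_r,\ell_r)  \]
where $\ell_0=\ell(g)$, and the $a$th application that encloses $g$,
counting outwards, has label $\ell_a$ and contains $g$ in its argument
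$j_a$.  The path does not depend on the order.  The following notions do.
\begin{itemize}
\item The path, and $g$ itself, is \emph{exposed} if $p(j_a)<p(\ell_a)$
  for all $a\geq1$.
\item A number $a\geq1$ is a \emph{record} if $p(j_a)>p(j_{a'})$ for all
  $a'$ with $1\leq a'<a$.
\item A \emph{relay} is a sequence $0=a_0<a_1<\cdots<a_q$, with $q\geq0$,
  in which each $a_i$ with $i\geq1$ is a record and satisfies
  $p(j_{a_i})\leq p(\ell_{a_{i-1}})$.
\end{itemize}
Such a relay \emph{starts} at $g$ and \emph{ends} at the $a_q$th
enclosing application, or at $g$ if $q=0$.  The next lemma charges every
match to a relay.

\begin{lemma}\label{lem:relay}
For any order and any exposed application $h$, the number $A(h)$ is at
most the number of relays that start at an exposed application and end
at~$h$.
\end{lemma}
\begin{proof}
Let $R_t(h)$ count those of these relays for which
$j_1,j_2,\ldots,j_{a_q}$ all have position at most $t$.  We prove
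$A_t(h)\leq R_t(h)$ for all exposed $h$ with $p(\ell(h))>t$, by induction
on $t$.
\Case{$t=0$}
Both sides are $1$.
\Case{$t>0$}
Let $j$ be the index at position $t$, and let $e$ be argument $j$ of $h$.
Let $G$ be the set of applications $g$ in $e$ that have
$p(\ell(g))\geq t$ and satisfy the last sentence of
Lemma~\ref{lem:descent}.  All of them are exposed, because $h$ is exposed
and reads $e$.

Let $u$ have length $t-1$.  If $h$ matches $u0$ or $u1$, it matches $u$.
If it matches both, then $e$ takes both values on strings that begin with
$u$, so some $g\in G$ matches $u$ too.  Therefore
\begin{calc}
  A_t(h)
\step{\leq}{the preceding observation}
  A_{t-1}(h)+\sum_{g\in G}A_{t-1}(g)
\step{\leq}{induction hypothesis}
  R_{t-1}(h)+\sum_{g\in G}R_{t-1}(g)
\step{\leq}{see below}
  R_t(h)
\end{calc}
For the last step, append $h$ to a relay counted by $R_{t-1}(g)$.  On the
path of its start, all argument positions before $h$ are less than
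$t=p(j)$, so $h$ is at a record.  Also $p(j)\leq p(\ell(g))$.  We thus
obtain distinct relays that are counted by $R_t(h)$ and not by
$R_{t-1}(h)$.
\end{proof}

A path can carry many relays, but under a random order it carries few.
We prove two lemmas to this effect.  They concern arbitrary lists of the
above shape over a set of $m$ indices, and both proofs condition on the
first index $v$ of the order.

If $v$ is one of $\ell_1,\ldots,\ell_r$, the path is not exposed.
Otherwise, form the \emph{reduced} path by deleting all pairs with
$j_a=v$, and give it the induced order on the other $m-1$ indices.  The
path is exposed exactly when the reduced path is.  A surviving pair is at
a record exactly when it is so in the reduced path.  A deleted pair is at
a record only if $a=1$.

\begin{lemma}\label{lem:distinct}
Suppose that $\ell_0,\ldots,\ell_r$ are distinct.  Let $Y$ be the number
of relays with $\ell_{a_q}=k$ if the path is exposed, and $0$ otherwise.
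For a uniformly random order, $\Ex\,Y\leq1/m$.
\end{lemma}
\begin{proof}
By induction on $m$.  If $r=0$, then $\Ex\,Y$ is the probability $1/m$
that $\ell_0$ is last.  So let $r\geq1$, and hence $m\geq2$.  We need
consider only $v\notin\{\ell_1,\ldots,\ell_r\}$, and we count two kinds
of relay.

The first kind uses no deleted pair.  If $v=\ell_0$, such a relay has
$q=0$, since $p(j_{a_1})\leq p(\ell_0)$ would force $j_{a_1}=v$.  It does
not count, since $\ell_0$ is not last.  For each of the other $m-r-1$
values of $v$, these are the relays of the reduced path, and they
contribute at most $1/(m-1)$ in expectation.

The second kind uses a deleted pair, so $v=j_1$ and $a_1=1$.  Dropping
$a_0$ turns it into a relay of the reduced path with $\ell_1$ in place of
$\ell_0$.  For this one value of $v$, these relays contribute at most
$1/(m-1)$.  Altogether,
\[
  \Ex\,Y ~\leq~ \frac1m\cdot\frac{(m-r-1)+1}{m-1} ~\leq~ \frac1m
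\]
\end{proof}

Lemma~\ref{lem:distinct} can fail if $k$ occurs repeatedly as a label.
For self-nested expressions, we therefore count only the relays that end
at other labels, and handle the applications of $f_k$ by a different
argument.  Let $\psi(0)=1$, and let $\psi(\lambda)=\min(1,2/\lambda)$ for
$\lambda\geq1$.  We write $\Ex_k$ for the expectation over the orders
whose last index is a given $k$.

\begin{lemma}\label{lem:general}
Fix $k$ and any path, and let
$\lambda=|\{\ell_1,\ldots,\ell_r\}\setminus\{k\}|$.  Let $X$ be the
number of relays with $\ell_{a_q}\neq k$ if the path is exposed, and $0$
otherwise.  Then $\Ex_k\,X\leq\psi(\lambda)$.
\end{lemma}
\begin{proof}
Call a set of records \emph{admissible} if it is empty or its largest
element $a$ has $\ell_a\neq k$.  Let $Z$ be the number of admissible sets
if the path is exposed, and $0$ otherwise.  Then $X\leq Z$, and $Z$ does
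not involve $\ell_0$.  We prove $\Ex_k\,Z\leq\psi(\lambda)$ by induction
on $m$.
\Case{$\lambda=0$}
Only the empty set is admissible, so $Z\leq1$.
\Case{$\lambda>0$}
The first index $v$ is uniform among the $m-1$ indices other than $k$.
For $\lambda$ of them, $Z=0$.  Let $Q$ be the set of the remaining ones.
For $v\in Q$, let $Z'$ be the value of $Z$ for the reduced path.  Then
$Z=Z'$ if $v\neq j_1$, and $Z\leq2Z'$ if $v=j_1$.

Let $\delta_v$ be the number of labels other than $k$ that disappear from
the pairs in the reduction.  A label disappears only if all its pairs
have $j_a=v$, so $\sum_{v\in Q}\delta_v\leq\lambda$.  If $\lambda\leq2$,
then $\psi(\lambda-\delta_v)=\psi(\lambda)$.  If $\lambda\geq3$, then
\[  \psi(\lambda-\delta_v)-\psi(\lambda)~\leq~\delta_v/\lambda  \]
because the left-hand side is $2\delta_v/(\lambda(\lambda-\delta_v))$
when $\lambda-\delta_v\geq2$, and is $(\lambda-2)/\lambda$ otherwise.  So
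in either case these differences sum to at most $\min(\lambda,2)-1$.  We
calculate:
\begin{calc}
  (m-1)\,\Ex_k\,Z
\step{\leq}{induction hypothesis; the doubling at $v=j_1$ adds at most $1$}
  1+\sum_{v\in Q}\psi(\lambda-\delta_v)
\step{\leq}{the bound on the differences, and $|Q|=m-1-\lambda$}
  \min(\lambda,2)+(m-1-\lambda)\,\psi(\lambda)
\step{=}{$\min(\lambda,2)=\lambda\,\psi(\lambda)$}
  (m-1)\,\psi(\lambda)
\end{calc}
\end{proof}

The last lemma deals with the applications of $f_k$.  For an application
$g$, let $\kappa(g)$ be the number of its arguments that contain an
application.  Each such argument contains an application whose nearest
enclosing application is $g$.  Hence, summing over all applications,
\begin{equation}\label{eq:kappa}
  \textstyle\sum_g(\kappa(g)+1)~\leq~2s
\end{equation}

\begin{lemma}\label{lem:changes}
Fix an order, and let $H$ be the set of exposed applications that have a
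label other than $k$ and lie inside an application of $f_k$.  Then
\[
  2^{m-1}~\leq~\sum_{g:\ \ell(g)=k}(\kappa(g)+1)~+~3\sum_{h\in H}A(h)
\]
\end{lemma}
\begin{proof}
List the strings $z$ as follows: take the strings $u\in\Bool^{m-1}$ in
increasing order, and for each of them list first $u1$ and then $u0$.
Let $V(e)$ be the number of steps of this list at which the value of $e$
changes.  Let $V'(e)$ be the sum of $V$ over the arguments of $e$, where
for an application we include only the arguments that it reads.  For a
connective, $V\leq V'$.  For an application $g$, there are two cases.

\Case{$\ell(g)=k$}
Under $u1$, the function $f_k$ tests $w\geq u$, and under $u0$ it tests
$w>u$.  So $f_k$ never increases at any point as we move along the list.
Consequently $g$ can rise from $0$ to $1$ only at a step where an
argument that it reads rises.  An argument $e$ rises at most $(V(e)+1)/2$
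times, and never if it contains no application.  Also, $g$ falls at most
once more often than it rises.  Hence
\[  V(g)~\leq~V'(g)+\kappa(g)+1  \]

\Case{$\ell(g)\neq k$}
Let $t=p(\ell(g))$.  Since $t<m$, the first $t$ bits of $z$ run through
$\Bool^t$ in increasing order.  For a fixed address $w$, the value of the
function changes only when these bits reach $w0$, pass from $w0$ to $w1$,
or leave $w1$.  If $g$ has address $w$ on both sides of such a step, then
$g$ matches $w$.  So at most $3A(g)$ changes of $g$ occur without a
change of address, and
\[  V(g)~\leq~V'(g)+3A(g)  \]

The value of $W$ is $z_m$, so it changes at each of the $2^{m-1}$ steps
from a string $u1$ to $u0$.  At such a step, $f_k$ is the only function
that changes.  Following changed arguments down from the root, and
entering only arguments that are read, we therefore reach an application
of $f_k$ that changes, is exposed, and lies in no other application of
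$f_k$.  So the sum of $V$ over these outermost exposed applications is at
least $2^{m-1}$.  They are the roots of disjoint subtrees.  Expanding the
inequalities above within these subtrees visits only exposed
applications, each at most once, and gives the lemma.
\end{proof}

We can now assemble the main result.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For (a), the expression in Lemma~\ref{lem:meet} applies $f_n$ exactly
$2^{n-1}$ times and each other function $2^{n-2}$ times.

For (b), the labels on every path are distinct.  Write $Y(g)$ for the
quantity of Lemma~\ref{lem:distinct} on the path of $g$.  For any order,
\begin{calc}
  2^{m-1}
\step{\leq}{Lemma~\ref{lem:descent} with $e,t:=W,m$, for each
            $u\in\Bool^{m-1}$}
  \sum_{h\ \mathrm{exposed},\ \ell(h)=k}A(h)
\step{\leq}{Lemma~\ref{lem:relay}}
  \sum_g Y(g)
\end{calc}
By Lemma~\ref{lem:distinct}, the last line has expectation at most $s/m$.
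So $s\geq m\,2^{m-1}=(n-1)\,2^{n-2}$.

For (c), let $\Lambda(g)$ be the set of labels of the applications that
enclose $g$, and write $X(g)$ for the quantity of
Lemma~\ref{lem:general} on the path of $g$.  A relay that ends in $H$
ends at a label other than $k$, and it starts at some $g$ with
$k\in\Lambda(g)$.  Therefore
\begin{calc}
  m\,2^{m-1}
\step{\leq}{Lemma~\ref{lem:changes}, taking $\Ex_k$ and summing over $k$;
            and (\ref{eq:kappa})}
  2s+3\sum_k\Ex_k\sum_{h\in H}A(h)
\step{\leq}{Lemma~\ref{lem:relay}}
  2s+3\sum_g\sum_{k\in\Lambda(g)}\Ex_k\,X(g)
\step{\leq}{Lemma~\ref{lem:general}}
  2s+3\sum_g\sum_{k\in\Lambda(g)}\psi(|\Lambda(g)|-1)
\step{\leq}{$\lambda\,\psi(\lambda-1)\leq3$ for all $\lambda\geq1$}
  11s
\end{calc}
\end{proof}

The argument gives somewhat more than was stated.  The systems that it
uses have a unique fixpoint, so settling for some fixpoint other than the
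least does not help.  Nor does settling for most systems.  If $W$ is
right on a fraction $1/2+\varepsilon$ of the pairs of an order and a
string $z$, then it distinguishes $u0$ from $u1$ for at least a fraction
$2\varepsilon$ of the pairs of an order and a string $u$.  The bounds (b)
and (c) then hold with an extra factor $2\varepsilon$.  Finally, the
bounds survive if expressions may bind a single variable by a least or
greatest fixpoint operator with a monotonic body.  Over $\Bool$, such an
operator is removed at no cost in size by substituting $0$ or $1$ for its
variable.

\section{Related Work and Acknowledgments}

The Pruned Closed Form and its correctness are due to Kuncak and
Leino~\cite{KL}, who relate it to the elimination theorem of
Beki\'c~\cite{Bekic} and Leszczy{\l}owski.  They observe that it can be
exponential, but they do not bound the size of other closed forms.  The
Meet Closed Form is a transcription of Tarski's theorem, and we claim no
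novelty for it.

We know of no earlier tight bound for closed forms without sharing.  The
closest lower bounds concern other models.  Ehrenfeucht and
Zeiger~\cite{EZ} show that a regular expression for the paths in a
complete graph must be exponential; there the equations are over
languages and the operators are fixed.  Lifschitz and Razborov~\cite{LR}
show that logic programs do not in general have equivalent propositional
formulas of polynomial size, assuming
$\mathrm{P}\not\subseteq\mathrm{NC}^1/\mathrm{poly}$.  Aehlig, Cook, and
Nguyen~\cite{ACN} bound from below the nesting depth of oracle gates that
a circuit needs in order to iterate an oracle.  Like their bound, ours is
unconditional because the functions are uninterpreted.  It says nothing
about formulas for a particular, explicitly given system.

Several ingredients of the proofs are borrowed.  Testing an evaluation
scheme on one simple path at a time is familiar from work on node
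listings for data-flow analysis~\cite{MT}.  Conditioning on a random
first index follows the random restrictions of
Subbotovskaya~\cite{Sub}.  Counting rises and falls along a chain goes
back to Markov~\cite{Markov}.  The classification of edges in
Lemma~\ref{lem:cut} is Valiant's~\cite{Valiant}, building on Erd\H{o}s,
Graham, and Szemer\'edi~\cite{EGS}, and enumerating the values on the
removed edges is the standard way to use it.

For circuits, which are systems without cycles, Paterson and
Valiant~\cite{PV} obtain depth $O(n/\log n)$, and hence a better exponent
than that of Theorem~\ref{thm:sparse}.  Their result does not give that
theorem, since unrolling the cycles first makes the circuit quadratic.
In the other direction, the lifting theorem of de Rezende
\emph{et al.}~\cite{dR}, applied to pebbling formulas in the manner of
Raz and McKenzie~\cite{RM}, yields monotone circuits with $n$ gates whose
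monotone formulas need size $2^{n/(\log n)^{O(1)}}$.  So the exponent in
Theorem~\ref{thm:sparse} can be improved by at most a polylogarithmic
factor.  We have not determined that factor, nor whether self-nesting can
really improve the leading constant in Theorem~\ref{thm:main}.

\end{document}
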